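# A sharp threshold for the average singular value of a complex Gaussian matrix with a variance profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abreu and Patil showed that the expected average singular value of a normalized $d\times d$ complex Gaussian matrix exceeds its Marchenko–Pastur limit $8/(3\pi)$ by $(1+o(1))\log d/(16\pi d^2)$. We determine how far this lower bound extends to independent entries with unequal variances. The variances form a doubly stochastic matrix with entries between $\theta/d$ and $L/d$, where $\theta\in(0,1)$ is fixed and $d\to\infty$. If $\theta>1/10$ and $L$ is at most a small multiple of $d$, the minimum over all such matrices has the same leading excess. If $\theta<1/10$, the minimum is lower by a quantity of order $L^2/d^2$, up to an error $o(\log d/d^2)$. It therefore drops below $8/(3\pi)$ when $L$ reaches the order $\sqrt{\log d}$. Circulant examples attain this order and also violate monotonicity in the dimension. The proof combines a Chebyshev expansion, a sharp inequality for its genus one term, and a variance computation at the hard edge.

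## 1. Introduction

### 1.1. Average singular value under a variance profile

Let $S=(s_{ij})$ be a $d\times d$ doubly stochastic matrix, and let $X_S=(\sqrt{s_{ij}}\,\xi_{ij})$, where the $\xi_{ij}$ are independent standard complex Gaussians. We study
$$
\alpha(S):=\mathbb E\Big[\frac1d\sum_{j=1}^d\sigma_j(X_S)\Big].
$$
The flat profile $J_d$, whose entries all equal $1/d$, gives the constant $\alpha_{\mathbb C}(d)=\alpha(J_d)$ of Bandeira, Kennedy and Singer [4]. They conjectured that it decreases with $d$, and Hutník [9] proved this. Abreu and Patil [1] then obtained two-sided bounds in every dimension. In particular,
$$
\alpha_{\mathbb C}(d)>\frac8{3\pi},\qquad
\alpha_{\mathbb C}(d)=\frac8{3\pi}+\frac{\log d}{16\pi d^2}+O(d^{-2}).\tag{1.1}
$$

Monotonicity implies that a block diagonal profile with equal flat blocks has a larger value than the flat profile of the same size. By analogy with van der Waerden's problem for the permanent, one might expect the flat profile to minimize $\alpha$. The lower bound in (1.1) would then hold for all $S$. We show that this is false and locate where it fails.

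### 1.2. Upper and lower bounds for the minimum

For $0<\theta<1$ and $L\ge1$, let $\alpha_*(d,\theta,L)$ be the minimum of $\alpha(S)$ over doubly stochastic $S$ with
$$
\theta/d\le s_{ij}\le L/d\qquad\text{for all }i,j.
$$

**Theorem 1.** *Fix $0<\theta<1$. There are $c,C,\delta>0$, depending only on $\theta$, such that the following hold as $d\to\infty$, uniformly in $L$.*

*(i) If $\theta>1/10$ and $1\le L\le\delta d$, or if $\theta=1/10$ and $1\le L\le\sqrt d$, then*
$$
\alpha_*(d,\theta,L)=\frac8{3\pi}+\frac{(1+o(1))\log d}{16\pi d^2}.
$$

*(ii) If $\theta<1/10$ and $1\le L\le d$, then*
$$
\frac{(1-o(1))\log d-CL^2}{16\pi d^2}\le\alpha_*(d,\theta,L)-\frac8{3\pi}\le\frac{(1+o(1))\log d-cL^2}{16\pi d^2}.
$$

For $\theta<1/10$, the logarithm in (1.1) thus measures how uneven the variances may be. The bound $8/(3\pi)$ holds for $L$ up to a constant times $\sqrt{\log d}$, and fails beyond a larger constant times $\sqrt{\log d}$. At $L=d$ it fails by an amount independent of $d$. We do not determine the best constants in (ii), or whether (i) holds without an upper bound on $L$.

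The examples are circulant. Given $k\le d$, choose a $k$-element set $B\subset\mathbb Z/d\mathbb Z$ in which $b_1-b_2=b_3-b_4$ has at most $4k^2+k^4/d$ solutions. Section 4 shows that one exists. Put
$$
(P_B)_{ij}:=k^{-1}\mathbf 1\{j-i\in B\},\qquad S_{d,k}:=\theta J_d+(1-\theta)P_B.
$$

**Corollary 2.** *Fix $0<\theta<1/10$ and let $a_\theta:=\frac{64}{315}(1-\theta)^3(1-10\theta)$. As $k\to\infty$ and $d/k\to\infty$, uniformly in $m\ge1$,*
$$
\alpha(S_{d,k}\otimes J_m)=\frac8{3\pi}+\frac{(1+o(1))\log(dm)-(a_\theta+o(1))(d/k)^2}{16\pi(dm)^2}.\tag{1.2}
$$
*In particular, for large $k$ the sequence $m\mapsto\alpha(S_{k^2,k}\otimes J_m)$ is not monotone. It lies below its limit $8/(3\pi)$ for $\log m\le(a_\theta-o(1))k^2$, and above it for $\log m\ge(a_\theta+o(1))k^2$.*

### 1.3. The profile correction

Throughout, $\tau:=1-\theta$. A doubly stochastic $S$ with entries at least $\theta/d$ can be written as $S=\theta J_d+\tau P$, with $P$ doubly stochastic. Set
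$$
\mathcal P:=\begin{pmatrix}0&P\\P^T&0\end{pmatrix},\qquad
\Theta(a,b,c):=\frac1{2d}\sum_{u,v}(\mathcal P^a)_{uv}(\mathcal P^b)_{uv}(\mathcal P^c)_{uv}.
$$
This vanishes unless $a,b,c$ have the same parity. We also write
$$
\kappa:=\max_{i,j}P_{ij},\qquad p:=\Theta(1,1,1)=\frac1d\sum_{i,j}P_{ij}^3,
$$
so that $d^{-2}\le p\le\kappa^2$. With $a,b,c$ ranging over positive integers, define
$$
\beta_r:=\frac r3\sum_{a+b+c=r}\Theta(a,b,c)+\frac r2\sum_{b+c=r}\Theta(0,b,c),\qquad
\Psi_\theta(P):=\frac4\pi\sum_{r\ge3}\frac{(-1)^{r-1}\tau^r}{4r^2-1}\,\beta_r.\tag{1.3}
$$
The threshold $1/10$ comes from the following inequality.

**Proposition 3.** *If $1/10\le\theta<1$, then every doubly stochastic $P$ satisfies*
$$
\Psi_\theta(P)\ge\frac{4(1-\theta)^3(10\theta-1)}{315\pi}\,p.
$$

The constant is optimal, by (4.1) below.

### 1.4. Asymptotic expansion

The next result extends the leading correction in (1.1) to these profiles.

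**Theorem 4.** *Fix $0<\theta<1$. There are a constant $C$ and a sequence $\varepsilon_d\to0$, depending only on $\theta$, such that for every $d\ge2$ and every doubly stochastic $d\times d$ matrix $P$,*
$$
-\mathcal E\le\alpha(\theta J_d+\tau P)-\frac8{3\pi}-\frac{\log d}{16\pi d^2}-\Psi_\theta(P)\le\mathcal E+\frac{C\kappa}d,
$$
*where $\mathcal E:=\varepsilon_d\,d^{-2}\log d+C\kappa^2p$.*

### 1.5. Related work

The closest results are [1] and the extensions by Hutník [9] and by Baslingker and Dan [5] to other moments and to rectangular shapes. All three use a Laguerre moment recurrence, which requires equal variances. For another statistic, the logarithmic energy, Chafaï, Dadoun and Youssef [6] proved monotonicity in the dimension for Gaussian ensembles. Assiotis [2] gave counterexamples with non-Gaussian entries.

For general Gaussian matrices, Bandeira, Boedihardjo and van Handel [3] bound the distance from spectral statistics to their free probability approximations. Those bounds do not give the sign of the difference.

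Several of our tools are known. Lemma 5 is a case of the Chebyshev expansion of Liu and Zou [11, Proposition 2.5], which develops the method of Feldheim and Sodin [8]. The reduction of one-face maps to their cores is classical; see [7]. Section 3 uses Gaussian integration by parts [12], recursive moment estimates in the manner of [10], and the method of characteristics [13].

### 1.6. Outline of the paper

Section 2 identifies $\beta_r$ as the genus one part of a Chebyshev moment, bounds the remaining parts, and proves Proposition 3. Section 3 treats the flat part of the profile as a Brownian motion and proves Theorem 4. Section 4 proves Theorem 1, and Section 5 proves Corollary 2.

## 2. Chebyshev moments and the profile correction

Write $\langle f(\sigma)\rangle_X:=d^{-1}\sum_jf(\sigma_j(X))$, and let $Y:=X_P$. Let $\nu$ be the quarter-circle law on $[0,2]$, whose mean is $8/(3\pi)$. If $\eta=\gamma^{-1}-\gamma$ with $0<\gamma<1$, then
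$$
\int\frac{\eta\,\mathrm d\nu(\sigma)}{\eta^2+\sigma^2}=\gamma,\qquad
\int\log(\eta^2+\sigma^2)\,\mathrm d\nu(\sigma)=-2\log\gamma-\gamma^2.\tag{2.1}
$$
Also, $\mathrm d\eta=-(1+\gamma^{-2})\,\mathrm d\gamma$ gives
$$
\mu_r:=\int_0^\infty(\tau\gamma^2)^r\,\mathrm d\eta=\frac{4r\tau^r}{4r^2-1},\qquad r\ge1.\tag{2.2}
$$

### 2.1. Expansion in gluings

Multiplication by $\mathcal P$ contracts the entrywise $\ell^3$ norm, so $\Theta(a,a,a)$ is nonincreasing in $a$. Hölder's and Jensen's inequalities give
$$
\begin{gathered}
\Theta(a,b,c)^3\le\Theta(a,a,a)\Theta(b,b,b)\Theta(c,c,c),\\
\Theta(0,b,c)^2\le\Theta(0,b,b)\Theta(0,c,c),\qquad\Theta(0,b,b)\le\Theta(1,b-1,b-1).
\end{gathered}\tag{2.3}
$$
Since $\Theta(0,1,1)=0$, every $\Theta$ in (1.3) is at most $p$. Hence $\beta_r\le r^3p$.

A *gluing* is one of the $(2r-1)!!$ orientable pairings of the sides of a rooted $2r$-gon. It produces a connected graph with $r$ edges and cycle rank $2h$, where $h$ is the genus. Its weight is
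$$
\frac1{2d}\sum_\phi\prod_{\text{edges }uv}\mathcal P_{\phi(u)\phi(v)},
$$
where $\phi$ ranges over all maps from the vertices to $\{1,\dots,2d\}$. Let $b_r$ be the total weight of the gluings with $r$ edges and no leaf. Let $C_r(\sigma):=2T_{2r}(\sigma/2)$, where $T_n$ is the Chebyshev polynomial.

**Lemma 5.** *For $r\ge1$, we have $\mathbb E\langle C_r\rangle_Y-\int C_r\,\mathrm d\nu=b_r$. Moreover,*
$$
0\le b_r-\beta_r\le(2r-1)!!\,\kappa^2p,
$$
*and $b_r-\beta_r\le2(2r)^{24}\kappa^2p$ if $\kappa\le\frac12(2r)^{-6}$.*

*Proof.* By Wick's formula for the Hermitian dilation of $Y$, the moment $\mathbb E\langle\sigma^{2n}\rangle_Y$ is the total weight of the gluings with $n$ edges. Deleting a leaf preserves the weight, because $\mathcal P$ is stochastic. The trees therefore contribute the Catalan number $\int\sigma^{2n}\mathrm d\nu$.

Every other gluing arises from a leafless one, with $r$ edges say, by attaching plane trees at its $2r$ corners. There are $\frac rn\binom{2n}{n-r}$ such forests, and moving the root contributes a factor $2n/2r$. Thus
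$$
\mathbb E\langle\sigma^{2n}\rangle_Y-\int\sigma^{2n}\mathrm d\nu=\sum_{r=1}^n\binom{2n}{n-r}b_r.
$$
Since $\sigma^{2n}=\binom{2n}n+\sum_{r=1}^n\binom{2n}{n-r}C_r(\sigma)$, the first assertion follows by triangularity.

A leafless gluing of genus one is a subdivision of the hexagon or of the square with opposite sides identified. The graph is three paths with common endpoints in the first case, and two cycles with a common vertex in the second. There are $2r$ choices of root, and the rotation groups have orders $6$ and $4$. The total weight in genus one is therefore $\beta_r$.

In genus $h\ge2$, delete $2h-2$ edges outside a spanning tree, bounding each by $\kappa$. Then remove leaves. What remains is one of the two graphs above, or two cycles of lengths $b,c$ joined by a path. By Cauchy–Schwarz, the last has weight at most $(\Theta(0,b,b)\Theta(0,c,c))^{1/2}\le p$. The original weight is thus at most $\kappa^{2h-2}p$, which proves the first bound.

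Suppressing the vertices of degree two in a leafless gluing of genus $h$ leaves at most $6h-3$ edges. Each comes from two arcs of the polygon, and the first sides of these pairs of arcs determine the gluing. So there are at most $(2r)^{12h}$ such gluings. Summing over $h\ge2$ proves the second bound. ∎

### 2.2. From polynomials to smooth functions

Let $\mathcal J_n$ be the Bessel function. For $t\ge0$, set
$$
\mathcal L_P(t):=\mathbb E\langle\cos t\sigma\rangle_Y-\int\cos t\sigma\,\mathrm d\nu,\qquad
\mathcal M_P(t):=\sum_{r\ge3}(-1)^r\mathcal J_{2r}(2t)\beta_r.
$$

**Lemma 6.** *There are absolute constants $C,K$ such that*
$$
|\mathcal M_P(t)|\le Cp\,t^2(1+t)^K,\qquad|\mathcal L_P(t)-\mathcal M_P(t)|\le C\kappa^2p\,t^2(1+t)^K.
$$

*Proof.* We use $|\mathcal J_{2r}(2t)|\le\min\{1,t^{2r}/(2r)!\}$. With $\beta_r\le r^3p$, this gives the first estimate, even with absolute values inside the sum.

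The Jacobi–Anger formula reads
$$
\cos t\sigma=\mathcal J_0(2t)+\sum_{r\ge1}(-1)^r\mathcal J_{2r}(2t)C_r(\sigma).
$$
The series is dominated by $2\cosh(t\max\{1,\sigma\})$, so Lemma 5 gives
$$
\mathcal L_P(t)-\mathcal M_P(t)=\sum_{r\ge1}(-1)^r\mathcal J_{2r}(2t)(b_r-\beta_r).\tag{2.4}
$$
The $r$th term is at most $\kappa^2p\,(t^2/2)^r/r!$ in absolute value. This settles $t\le1$.

Let $t>1$, $R:=\lceil2t^2\rceil$ and $M:=2(2R)^6$. The terms with $r>R$ are at most $\kappa^2p\,(e/4)^r$. If $\kappa\le1/M$, the terms with $r\le R$ are at most $2(2R)^{24}\kappa^2p$, and we are done.

Suppose that $\kappa>1/M$. Since $1<\kappa^2M^2$, it suffices to bound $|\mathcal L_P(t)|$ by $p$ times a polynomial in $t$. If $M>d$, then $|\mathcal L_P(t)|\le2\le2pM^2$.

If $M\le d$, consider the rows of $P$ that contain an entry larger than $1/M$. Their number lies between $1$ and $dpM^3$. Enlarge them to a set of $N$ rows with $M\le N\le dpM^4$, and replace each of these rows by their average. The new matrix $P'$ is doubly stochastic and has entries at most $1/M$. By convexity, its parameter $p$ is no larger. The case already proved thus bounds $\mathcal L_{P'}(t)$ as required.

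Build $X_P$ and $X_{P'}$ from the same Gaussians. Their difference has at most $N$ nonzero rows, each of expected norm at most $2$. Mirsky's inequality $\sum_j|\sigma_j(X)-\sigma_j(X')|\le\sum_j\sigma_j(X-X')$ now gives
$$
|\mathcal L_P(t)-\mathcal L_{P'}(t)|\le2tN/d\le2tpM^4.\qquad∎
$$

Fix $x_0<1$. For $0<x\le x_0$, put $z:=(1-x)/\sqrt x$. We have
$$
\begin{gathered}
\log\Big(1+\frac{\sigma^2}{z^2}\Big)=2\int_0^\infty e^{-zt}\,\frac{1-\cos t\sigma}t\,\mathrm dt,\qquad
\frac z{z^2+\sigma^2}=\int_0^\infty e^{-zt}\cos t\sigma\,\mathrm dt,\\
\int_0^\infty e^{-zt}\mathcal J_{2r}(2t)\,\frac{\mathrm dt}t=\frac{x^r}{2r}.
\end{gathered}
$$
Set $F(x):=\sum_{r\ge3}(-1)^{r-1}\beta_rx^r/r$. Lemma 6 and (2.1) then yield
$$
\mathbb E\big\langle\log((1-x)^2+x\sigma^2)\big\rangle_Y=-x+F(x)+O(\kappa^2px),\tag{2.5}
$$
$$
\mathbb E\Big\langle\frac{1-x}{(1-x)^2+x\sigma^2}\Big\rangle_Y=1+O(p),\tag{2.6}
$$
with constants depending only on $x_0$.

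### 2.3. Proof of Proposition 3

We use Jensen's inequality to charge the negative terms of $\Psi_\theta$ to the positive ones. The following weights distribute the charge.

Let $t_i:=(i+3)^{-1/2}$, and let $U_1,U_2,U_3$ be independent and uniform on $[0,1]$. For $i,j,l\ge1$, set
$$
q(i|j,l):=\mathbb P\{t_iU_1>\max(t_jU_2,t_lU_3)\}=\frac1{t_i}\int_0^{t_i}\min\Big\{1,\frac s{t_j}\Big\}\min\Big\{1,\frac s{t_l}\Big\}\mathrm ds,
$$
and set $q(0|j,l):=1/2$. For each $i\ge0$, this is a positive semidefinite kernel in $(j,l)$. For $i,j,l\ge1$,
$$
q(i|j,l)+q(j|i,l)+q(l|i,j)=1.\tag{2.7}
$$
Define
$$
\lambda(i,j,l):=q(i-1|j,l)+q(j-1|i,l)+q(l-1|i,j).
$$

**Lemma 7.** *If $(i,j,l)\ne(1,1,1)$ and $r=2(i+j+l)-3$, then $\lambda(i,j,l)\le\frac{10}9(1+\frac1r)$.*

*Proof.* The integral formula gives
$$
q(i|j,l)\le\frac{\sqrt{(j+3)(l+3)}}{3(i+3)},\quad\text{with equality if }i\ge\max\{j,l\}.\tag{2.8}
$$
For $i\ge2$, splitting the integral for $q(i-1|j,l)$ at $t_i$ gives
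$$
q(i-1|j,l)-q(i|j,l)\le\Big(1-\frac{t_i}{t_{i-1}}\Big)(1-q(i|j,l))\le\frac{1-q(i|j,l)}{2i+5.4}.\tag{2.9}
$$
By symmetry, assume $i\le j\le l$.

*Case 1: $i=j=1$.* Here $\lambda=1+\frac4{3(l+2)}$ and $r=2l+1$. The claim is equivalent to $(l-2)(2l-5)\ge0$, which holds for integers $l$.

*Case 2: $i=1<j$.* Put $y:=j+2\ge4$. Direct integration gives $q(j-1|1,l)=y^{-1/2}-\sqrt y/(3(l+3))$. Together with (2.8),
$$
\lambda-\frac12\le\frac1{\sqrt y}-\frac{\sqrt y}{3(l+3)}+\frac{2\sqrt{y+1}}{3(l+2)}\le\frac1{\sqrt y}+\frac{0.48\sqrt y}{l+2}.
$$
We used $(l+2)/(l+3)\ge4/5$ and $2\sqrt{y+1}\le\sqrt{5y}$. It remains to bound the right side by $\frac{11}{18}+\frac{10}{9r}$.

- If $y\ge6$, the right side is at most $1.48/\sqrt6<11/18$.
- If $y=5$, then $\frac{10}{9r}\ge\frac{0.5}{l+2}$, and $0.448+0.58/5<11/18$.
- If $y=4$, then $\frac{10}{9r}\ge\frac{0.55}{l+2}$, and $0.5+0.41/4<11/18$.

*Case 3: $i\ge2$.* Put $q:=q(l|i,j)\le1/3$ and
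$$
\epsilon:=\frac12\Big(\frac1{2i+5.4}+\frac1{2j+5.4}\Big)<\frac19.
$$
Apply (2.9) to the indices $i$ and $j$, and (2.8) to the index $l$. Since $q(i|j,l)\ge q(j|i,l)$, Chebyshev's sum inequality and (2.7) give $\lambda-1\le\epsilon(1+q)+q/(l+2)$. It therefore suffices to prove
$$
\epsilon+\frac1{l+2}\le\frac{1/9-\epsilon}q+\frac{10}{9rq}.\tag{2.10}
$$
If $i=j=2$, replace $\epsilon$ by $1/9$. The inequality becomes $(l+11)(2l+5)\le6(l+2)(l+3)$, which holds for $l\ge2$.

If $j\ge3$, then $q$ and $rq$ both decrease in $l$, so we may take $l=j$. Using $q\le1/3$, we see that (2.10) follows from
$$
N(i,j):=\frac3{i+2.7}+\frac3{j+2.7}+\frac3{j+2}-\frac{10}{2i+4j-3}\le1.
$$
The ratio $(2i+4j-3)/(i+2.7)$ decreases in $i$. Hence $\partial_iN$ can change sign only from negative to positive, and we need only check $i=2$ and $i=j$. For $j\ge8$, we have $N(2,j)\le0.639+3.5/(j+2)<1$ and $N(j,j)<9/(j+2)<1$. The remaining values, rounded up, are as follows.

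| $j$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $N(2,j)$ | 0.996 | 0.998 | 0.981 | 0.959 | 0.937 |
| $N(j,j)$ | 0.986 | 0.920 | 0.838 | 0.762 | 0.696 |

This completes the proof. ∎

*Proof of Proposition 3.* Write $\Theta^{\rm o}_{ijl}:=\Theta(2i-1,2j-1,2l-1)$ and $\Theta^{\rm e}_{ijl}:=\Theta(2i,2j,2l)$. By (1.3), (2.7) and symmetry,
$$
3\pi\Psi_\theta(P)=\sum_{i,j,l\ge1}\mu_{2(i+j+l)-3}\,\Theta^{\rm o}_{ijl}-3\sum_{i\ge0}\sum_{j,l\ge1}q(i|j,l)\,\mu_{2(i+j+l)}\,\Theta^{\rm e}_{ijl}.\tag{2.11}
$$
Both sums converge absolutely.

For a finite real combination $M=\sum_jf_j\mathcal P^{2j-1}$, Jensen's inequality gives
$$
\sum_{u,v}(\mathcal P^{2i})_{uv}(M\mathcal P)_{uv}^2\le\sum_{u,v,w}(\mathcal P^{2i})_{uv}M_{uw}^2\mathcal P_{wv}=\sum_{u,w}(\mathcal P^{2i+1})_{uw}M_{uw}^2.
$$
Thus, for each $i\ge0$, the kernel $\Theta^{\rm o}_{i+1,j,l}-\Theta^{\rm e}_{ijl}$ is positive semidefinite in $(j,l)$. So is $q(i|j,l)\mu_{2(i+j+l)}$, by (2.2) and the Schur product theorem. The pairing of two such kernels is nonnegative. Replacing $\Theta^{\rm e}_{ijl}$ by $\Theta^{\rm o}_{i+1,j,l}$ can therefore only decrease the right side of (2.11). After symmetrizing,
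$$
3\pi\Psi_\theta(P)\ge\sum_{i,j,l\ge1}\big(\mu_r-\lambda(i,j,l)\mu_{r+1}\big)\Theta^{\rm o}_{ijl},\qquad r=2(i+j+l)-3.
$$
For $\tau\le9/10$, formula (2.2) gives $\mu_r/\mu_{r+1}\ge\frac{10}9(1+\frac1r)$. By Lemma 7, every term with $(i,j,l)\ne(1,1,1)$ is nonnegative. The remaining term is
$$
\Big(\mu_3-\frac32\mu_4\Big)p=\frac{4\tau^3(10\theta-1)}{105}\,p.\qquad∎
$$

## 3. Proof of Theorem 4

We run the flat part of the profile as a Brownian motion. This splits the excess over $8/(3\pi)$ into a term covered by (2.5) and the integral of a square. Most of the section estimates that integral. From now on, constants may depend on $\theta$.

### 3.1. Two Gaussian identities

Let $A$ be a fixed $d\times d$ matrix. Let $W_t$ have independent complex Brownian entries with $\mathbb E|(W_t)_{ij}|^2=t/d$. For $\zeta>0$, set
$$
\ell_t(\zeta):=\langle\log(\zeta^2+\sigma^2)\rangle_{A+W_t},\qquad
g_t(\zeta):=\tfrac12\ell_t'(\zeta)=\Big\langle\frac\zeta{\zeta^2+\sigma^2}\Big\rangle_{A+W_t}.
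$$
The function $\zeta g_t(\zeta)$ is nondecreasing and at most $1$, while $g_t(\zeta)/\zeta$ is decreasing. Writing $g_t(\zeta)=\operatorname{Re}\langle(\zeta+\mathrm i\sigma)^{-1}\rangle$ also gives
$$
|g_t^{(j)}(\zeta)|\le j!\,\zeta^{-j}g_t(\zeta).\tag{3.1}
$$

Direct differentiation shows that
$$
\partial_{X_{ij}}\partial_{\bar X_{ij}}\log\det(\zeta^2+XX^*)=\zeta^2(\zeta^2+XX^*)^{-1}_{ii}(\zeta^2+X^*X)^{-1}_{jj}.
$$
By Itô's formula, $\ell_t$ therefore has drift $g_t^2$, and $g_t$ has drift $g_tg_t'$. The quadratic variation of $g_t(\zeta)$ has density
$$
\mathcal Q_t(\zeta)=\frac{2\zeta^2}{d^2}\Big\langle\frac{\sigma^2}{(\zeta^2+\sigma^2)^4}\Big\rangle_{A+W_t}=\frac{3g_t-3\zeta g_t'+\zeta^3g_t'''}{24d^2\zeta^3}.\tag{3.2}
$$

For fixed $(t,\zeta)$, abbreviate $g:=g_t(\zeta)$, and define $D(u):=u-g_0(\zeta+tu)$.

**Lemma 8.** *If $\Phi\in C^1[0,\infty)$ and $\Phi(0)=0$, then*
$$
|\mathbb E[D(g)\Phi(g)]|\le\frac1{2(d\zeta)^2}\,\mathbb E\Big[|\Phi'(g)|+\frac{|\Phi(g)|}g\Big].
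$$

*Proof.* We may assume $t>0$. Let $\mathcal A=\left(\begin{smallmatrix}0&A\\-A^*&0\end{smallmatrix}\right)$, and define $\mathcal W$ from $W_t$ in the same way. Put
$$
R:=(\zeta+\mathcal A+\mathcal W)^{-1},\qquad R_0(u):=(\zeta+tu+\mathcal A)^{-1},\qquad\overline{\operatorname{tr}}:=\frac1{2d}\operatorname{tr}.
$$
The resolvent identity gives $D(g)=\overline{\operatorname{tr}}[R_0(g)(tg-\mathcal W)R]$.

Integrate by parts in $\mathcal W$, using an independent copy $\widetilde{\mathcal W}$. Both diagonal blocks of $R$ have trace $dg$, so the average of $\widetilde{\mathcal W}R\widetilde{\mathcal W}$ over $\widetilde{\mathcal W}$ is $-tgI$. The term in which $R$ is differentiated thus cancels the term containing $tg$. What remains is
$$
\mathbb E[D(g)\Phi(g)]=\mathbb E\Big[\overline{\operatorname{tr}}\big(R\,(\Phi R_0)'(g)\,\widetilde{\mathcal W}\big)\;\overline{\operatorname{tr}}\big(R^2\widetilde{\mathcal W}\big)\Big].
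$$
For fixed $M$, we have $\mathbb E|\operatorname{tr}M\widetilde{\mathcal W}|^2\le(t/d)\|M\|_{\rm HS}^2$. Moreover,
$$
\|R\|_{\rm HS}^2=\frac{2dg}\zeta,\qquad\|R\|\le\frac1\zeta,\qquad\|(\Phi R_0)'(g)\|\le\frac{|\Phi'(g)|}{tg}+\frac{|\Phi(g)|}{tg^2}.
$$
Cauchy–Schwarz in $\widetilde{\mathcal W}$ completes the proof. ∎

We work in the region
$$
\mathcal D:=\{(t,\zeta):0\le t\le\theta,\ \zeta\ge1/d,\ \max\{t,\zeta\}\ge\theta/2\}.
$$
Take $\Phi(u)=u$ and use $g\,g_0(\zeta+tg)\le1/t$. This gives $\mathbb Eg^2\le1/t+(d\zeta)^{-2}$. Since also $g\le1/\zeta$, every $A$ satisfies
$$
\mathbb Eg_t(\zeta)^2\le C(1+\zeta)^{-2}\qquad\text{on }\mathcal D.\tag{3.3}
$$

### 3.2. Fluctuations at the hard edge

Put $h(\omega):=g_0(\omega)/\omega$, $x_*:=1-\theta/4$ and $\omega_*:=\frac\theta4\sqrt{\tau/x_*}\le\theta/4$. Call $A$ *regular* if
$$
\langle\sigma^2\rangle_A\le2\qquad\text{and}\qquad h(\omega_*)\ge2/\theta.
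$$

**Lemma 9.** *Let $A$ be regular and $(t,\zeta)\in\mathcal D$. Then $D$ has a unique positive zero $\Gamma=\Gamma(t,\zeta)$. It satisfies*
$$
\zeta+t\Gamma\ge\omega_*,\qquad\Gamma\asymp(1+\zeta)^{-1},\qquad\Gamma(t,s\zeta)\ge\Gamma(t,\zeta)/s\quad(s\ge1).
$$
*For each $a\in(0,1]$ there is $c_a>0$ such that $D(u)/(u-\Gamma)\ge c_a$ whenever $u\ge a\Gamma$ and $u\ne\Gamma$.*

*Proof.* Write $D(u)=u(1-\psi(u))$, where $\psi(u)=h(\omega)(t+\zeta/u)$ and $\omega=\zeta+tu$. The function $\psi$ decreases strictly from $\infty$ to $0$, so $\Gamma$ exists and is unique.

If $t\ge\theta/2$, then $\psi(\Gamma)=1$ forces $h(\zeta+t\Gamma)<2/\theta$, so $\zeta+t\Gamma\ge\omega_*$. If $t<\theta/2$, then $\zeta\ge\theta/2\ge\omega_*$ already. The size of $\Gamma=g_0(\zeta+t\Gamma)$ follows from
$$
\omega/(\omega^2+2)\le g_0(\omega)\le1/\omega.
$$
Next, $g_0(\omega')\ge g_0(\omega)/s$ whenever $1/s\le\omega'/\omega\le s$. Hence $g_0(s\zeta+t\Gamma/s)\ge\Gamma/s$, which gives $\Gamma(t,s\zeta)\ge\Gamma/s$.

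Finally,
$$
-\frac{u\psi'(u)}{\psi(u)}=\frac\zeta\omega+\frac{tu}\omega\Big(-\frac{\omega h'(\omega)}{h(\omega)}\Big),\qquad
-\frac{\omega h'(\omega)}{h(\omega)}\ge2\omega^2h(\omega)\ge\frac{2\omega^2}{\omega^2+2},
$$
by Jensen's inequality. For $u\ge a\Gamma$ we have $\omega\ge a\omega_*$, so $-u\psi'/\psi\ge c$ for some $c=c(a,\theta)\le1$. If $u>\Gamma$, this gives $D(u)\ge u(1-(\Gamma/u)^c)\ge c(u-\Gamma)$. If $u<\Gamma$, it gives $-D(u)\ge cu\log(\Gamma/u)\ge ca(\Gamma-u)$. ∎

**Lemma 10.** *The following hold uniformly over regular $A$.*

*(a) On $\mathcal D$, we have $\|g-\Gamma\|_{L^4}\le C/(d\zeta)$.*

*(b) If $\zeta\to0$, $d\zeta\to\infty$ and $\theta-\zeta\le t\le\theta$, then*
$$
\mathbb Eg-\Gamma=o\Big(\frac1{d\zeta}\Big),\qquad\operatorname{Var}g=\frac{1+o(1)}{16d^2\zeta^2}.
$$

*Proof. Step 1: the fourth moment.* Fix a smooth function $0\le\chi\le1$ that vanishes on $[0,1/16]$ and equals $1$ on $[1/8,\infty)$. Put
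$$
Z:=\chi(g/\Gamma)(g-\Gamma),\qquad\Phi(u):=\chi(u/\Gamma)^4(u-\Gamma)^3.
$$
Lemma 9 gives $D(g)\Phi(g)\ge cZ^4$, while $|\Phi'(g)|+|\Phi(g)|/g\le CZ^2$. By Lemma 8, $\mathbb EZ^4\le C(d\zeta)^{-2}\mathbb EZ^2$. Hence $\mathbb EZ^4\le C(d\zeta)^{-4}$.

To remove the cutoff, let $f(\zeta):=\mathbb P\{g_t(\zeta)<\Gamma(t,\zeta)/2\}$. If $g_t(2\zeta)\ge\Gamma(t,2\zeta)/2$, then $g_t(\zeta)\ge\Gamma(t,\zeta)/8$, and so $Z=g-\Gamma$. For $\zeta\le4$, Markov's inequality therefore gives
$$
f(\zeta)\le f(2\zeta)+C(d\zeta)^{-4}.
$$
For $\zeta\ge4$, we use $\Gamma\le1/\zeta$ and $g\ge\zeta/(\zeta^2+\langle\sigma^2\rangle_{A+W_t})$. The event $g<\Gamma/2$ forces $\|W_t\|_{\rm HS}^2/d\ge\zeta^2/4$. By Chernoff's bound, this has probability at most $e^{-d^2\zeta^2/16}$.

Summing over dyadic scales gives $f(\zeta)\le C(d\zeta)^{-4}$ throughout $\mathcal D$. Since $\mathbb E(g-\Gamma)^4\le\mathbb EZ^4+\Gamma^4f(\zeta)$, part (a) follows.

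*Step 2: the mean.* Let $\zeta\le1$, and apply Lemma 8 to $\Phi(u)=\chi(u/\Gamma)$. On its support, (3.1) gives
$$
D(u)=D'(\Gamma)(u-\Gamma)+O((u-\Gamma)^2),
$$
and $D'(\Gamma)\ge c$ by Lemma 9. With (a), this yields $\mathbb EZ=O((d\zeta)^{-2})$. Removing the cutoff costs $O(f(\zeta))$, so $\mathbb Eg-\Gamma=O((d\zeta)^{-2})$.

*Step 3: derivatives.* Let $(s,y)\in\mathcal D$, and suppose that $\epsilon:=y+1/(dy)\le1$. For $y'\in[y,4y]$, put $\Gamma':=\Gamma(s,y')$. Lemma 9 and (3.1) give
$$
|\Gamma'-\Gamma(s,y)|\le C|g_0(y'+s\Gamma')-g_0(y+s\Gamma')|\le Cy.
$$
By (a), it follows that $\|g_s(y')-g_s(y)\|_{L^2}\le C\epsilon$. For $j=1,3$, compare $g_s^{(j)}(y)$ with the $j$th forward difference quotient of step $\epsilon^{1/4}y$. Bounding the error by (3.1) and (3.3), we obtain
$$
\|y^jg_s^{(j)}(y)\|_{L^2}\le C(\epsilon^{1-j/4}+\epsilon^{1/4})\le C\epsilon^{1/4}.\tag{3.4}
$$

*Step 4: the variance.* Fix a large $K$, and write $\Gamma=\Gamma(t,\zeta)$. For $t-K\zeta\le s\le t$, set $y_s:=\zeta+(t-s)\Gamma$. In the regime of (b), the points $(s,y_s)$ eventually lie in $\mathcal D$. Since $y_s+s\Gamma$ is constant, $\Gamma(s,y_s)=\Gamma$.

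The process $u_s:=g_s(y_s)-\Gamma$ has drift $u_sg_s'(y_s)$. By (3.2), (3.4) and (a),
$$
\frac{\mathrm d}{\mathrm ds}\mathbb Eu_s^2=2\,\mathbb E[u_s^2g_s'(y_s)]+\mathbb E\mathcal Q_s(y_s)=\frac{\Gamma+o(1)}{8d^2y_s^3}.
$$
Integrating, and applying (a) at the initial time, gives
$$
16d^2\zeta^2\,\mathbb Eu_t^2=1+O(K^{-2})+o(1).
$$
Now let $K\to\infty$ and use Step 2. ∎

### 3.3. Completion of the proof

We may assume that $p$ is smaller than a constant depending on $\theta$. Otherwise $\kappa^2p\ge p^2$ is bounded below, and the theorem holds with a large $C$. Take $A=\sqrt\tau\,Y$, independent of $W$. Then $A+W_\theta$ has the law of $X_S$, where $S=\theta J_d+\tau P$.

*Step 1: splitting the excess.* For $\eta=\gamma^{-1}-\gamma>0$, put $x:=\tau\gamma^2$ and $\zeta_t:=\eta+(\theta-t)\gamma$. Note that
$$
\zeta_0=(1-x)/\gamma\ge\max\{\theta,\eta\},\qquad\gamma\asymp(1+\eta)^{-1}.
$$
The drift of $\ell_t(\zeta_t)$ is $g_t^2-2\gamma g_t=(g_t-\gamma)^2-\gamma^2$. At time zero,
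$$
\ell_0(\zeta_0)=-2\log\gamma+\langle\log((1-x)^2+x\sigma^2)\rangle_Y.
$$
Let $V(\eta):=\mathbb E\ell_\theta(\eta)-\int\log(\eta^2+\sigma^2)\,\mathrm d\nu$. By (2.1) and (2.5),
$$
V(\eta)=F(x)+O(\kappa^2px)+\rho(\eta),\qquad\rho(\eta):=\int_0^\theta\mathbb E(g_t(\zeta_t)-\gamma)^2\,\mathrm dt.\tag{3.5}
$$

Since $\int_0^\infty\log(1+\sigma^2/\eta^2)\,\mathrm d\eta=\pi\sigma$, we have
$$
\alpha(S)-\frac8{3\pi}=\frac1\pi\int_0^\infty V(\eta)\,\mathrm d\eta.
$$
For $\eta<1/d$, the monotonicity of $\eta g_\theta(\eta)$ and (3.3) give $|V'(\eta)|\le C/(d\eta)$. Replacing $V(\eta)$ by $V(1/d)$ on $(0,1/d)$ thus changes the integral by $O(d^{-2})$. The same holds for $F(x)$, which is Lipschitz in $\eta$. By (2.2), $\int_0^\infty F(x)\,\mathrm d\eta=\pi\Psi_\theta(P)$. Therefore
$$
\alpha(S)=\frac8{3\pi}+\Psi_\theta(P)+\frac1\pi\Big(\frac{\rho(1/d)}d+\int_{1/d}^\infty\rho(\eta)\,\mathrm d\eta\Big)+O(\kappa^2p+d^{-2}).\tag{3.6}
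$$

*Step 2: the initial matrix.* The map $A\mapsto g_0(\omega)$ is $(\sqrt d\,\omega^2)^{-1}$-Lipschitz for the Hilbert–Schmidt norm. The Gaussian Poincaré inequality gives $\operatorname{Var}g_0(\omega)\le\kappa/(d\omega^4)$. Also, $\langle\sigma^2\rangle_A$ has mean $\tau$ and variance at most $\kappa/d$.

Applying (2.6) at $x_*$ and at $x$ gives
$$
\mathbb Eh(\omega_*)\ge\frac4\theta(1-O(p))\ge\frac3\theta,\qquad\mathbb Eg_0(\zeta_0)=\gamma(1+O(p)).
$$
Consequently,
$$
\mathbb P\{A\text{ is not regular}\}\le\frac{C\kappa}d,\qquad
\mathbb E(g_0(\zeta_0)-\gamma)^2\le\frac{C(\kappa/d+p^2)}{(1+\eta)^2}.\tag{3.7}
$$

*Step 3: the logarithm.* Let $\eta\ge1/d$. Since $\zeta_t+t\ge\zeta_0\ge\theta$, the point $(t,\zeta_t)$ lies in $\mathcal D$. Condition on a regular $A$, and write $g=g_t(\zeta_t)$ and $\Gamma=\Gamma(t,\zeta_t)$. We have $\gamma\ge c\Gamma$ and $D(\gamma)=\gamma-g_0(\zeta_0)$. Lemma 9 thus gives $|\Gamma-\gamma|\le C|g_0(\zeta_0)-\gamma|$. With the subscript $A$ denoting conditioning, it follows that
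$$
\operatorname{Var}_Ag\le\mathbb E_A(g-\gamma)^2\le\operatorname{Var}_Ag+2(\mathbb E_Ag-\Gamma)^2+C(g_0(\zeta_0)-\gamma)^2.\tag{3.8}
$$

We integrate (3.8) using
$$
\int_{1/d}^\infty\int_0^\theta\frac{\mathrm dt\,\mathrm d\eta}{\zeta_t^2}=\int_{1/d}^\infty\frac{\theta\,\mathrm d\eta}{\eta(\eta+\theta\gamma)}=\log d+O(1).
$$
For fixed $K$, the region where $\zeta_t\notin[K/d,1/K]$ contributes $O_K(1)$ to this integral, because $\zeta_t\ge\eta$. Apply Lemma 10(a) in that region and Lemma 10(b) elsewhere. Letting $d\to\infty$ and then $K\to\infty$ gives, uniformly over regular $A$,
$$
\iint\operatorname{Var}_Ag=\frac{(1+o(1))\log d}{16d^2},\qquad\iint(\mathbb E_Ag-\Gamma)^2=o\Big(\frac{\log d}{d^2}\Big).
$$

By (3.7), the last term of (3.8) contributes $O(\kappa/d+p^2)$. By (3.3) and (3.7), the matrices $A$ that are not regular contribute between $0$ and $C\kappa/d$. The same estimates at the single point $\eta=1/d$ give
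$$
0\le\rho(1/d)/d\le C(d^{-2}+\kappa/d+p^2).
$$
Finally, $p^2\le\kappa^2p$, and $A$ is regular with probability $1-O(1/d)$. Substitution in (3.6) proves Theorem 4. ∎

## 4. Proof of Theorem 1

We first evaluate $\Psi_\theta$ on the circulant examples. Let $E(B)$ count the solutions of $b_1-b_2=b_3-b_4$ in $B$. At most $4k^2$ solutions have a repeated entry. For a uniformly random $k$-element set, the expected number with distinct entries is at most $d^3(k/d)^4$. Hence some $B$ satisfies
$$
E(B)\le4k^2+k^4/d=\epsilon k^3,\qquad\epsilon:=4/k+k/d.
$$

For $P=P_B$, we have $\kappa=1/k$ and $p=\Theta(0,2,2)=k^{-2}$. If $n(z)\le k$ counts the representations of $z$ as a difference of elements of $B$, then
$$
\Theta(2,2,2)=k^{-6}\sum_zn(z)^3\le k^{-5}E(B)\le\epsilon k^{-2}.
$$
By (2.3), every $\Theta$ in (1.3) other than $\Theta(1,1,1)$ and $\Theta(0,2,2)$ is $O(\epsilon^{1/3}k^{-2})$. Therefore
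$$
k^2\Psi_\theta(P_B)=\frac4\pi\Big(\frac{\tau^3}{35}-\frac{2\tau^4}{63}\Big)+O(\epsilon^{1/3})=\frac{4(1-\theta)^3(10\theta-1)}{315\pi}+O(\epsilon^{1/3}).\tag{4.1}
$$

Now let $S$ be admissible in the definition of $\alpha_*(d,\theta,L)$. Then $P=(S-\theta J_d)/\tau$ is doubly stochastic, with $\kappa\le L/(\tau d)$.

*Proof of (i).* The flat profile is admissible, so (1.1) gives the upper bound. If $\theta>1/10$, Proposition 3 gives $\Psi_\theta(P)\ge cp$. This dominates the error $C\kappa^2p$ in Theorem 4 when $L\le\delta d$ and $\delta$ is small. If $\theta=1/10$ and $L\le\sqrt d$, then $\Psi_\theta(P)\ge0$ and $\kappa^2p\le\kappa^4=O(d^{-2})$. In both cases, Theorem 4 gives the lower bound.

*Proof of (ii).* Since $|\Psi_\theta(P)|+\kappa^2p\le Cp\le CL^2/d^2$, the lower bound follows from Theorem 4.

For $P=P_B$, the errors $\kappa^2p$ and $\kappa/d$ are $O(\epsilon k^{-2})$, and the constant in (4.1) is negative. There is therefore an integer $k_0=k_0(\theta)$ such that
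$$
\alpha(S_{d,k})\le\frac8{3\pi}+\frac{(1+o(1))\log d}{16\pi d^2}-\frac c{k^2}\qquad\text{for }k_0\le k\le d/k_0.
$$
If $2k_0\le L\le d$ and $d\ge k_0^2$, take $k=\max\{k_0,\lceil d/L\rceil\}$. This $k$ lies in the stated range, the matrix $S_{d,k}$ is admissible, and $k\le2k_0d/L$. The upper bound follows. If $L<2k_0$, take $S=J_d$ and absorb $cL^2$ into $o(\log d)$. ∎

## 5. Proof of Corollary 2

We have
$$
S_{d,k}\otimes J_m=\theta J_{dm}+\tau\,P_B\otimes J_m.
$$
Since $J_m^2=J_m$, passing from $P_B$ to $P_B\otimes J_m$ divides $\kappa$ by $m$ and divides every $\Theta$ in (1.3) by $m^2$. By (4.1),
$$
\Psi_\theta(P_B\otimes J_m)=-\frac{a_\theta+o(1)}{16\pi k^2m^2}.
$$
Apply Theorem 4 in dimension $dm$. The error terms that depend on the profile are $O((km)^{-4})$ and $O(1/(kdm^2))$. Both are $o((km)^{-2})$, uniformly in $m$. This proves (1.2).

For $d=k^2$, the numerator in (1.2) equals $(1+o(1))\log m-(a_\theta+o(1))k^2$, which gives the two sign statements. For fixed large $k$, formula (1.2) also shows that the sequence converges to $8/(3\pi)$ as $m\to\infty$. It takes values on both sides of this limit, so it is not monotone. ∎
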